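# How Likely Is the Most Likely User Equilibrium? Cumulative Logit from Random Initial Valuations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cumulative logit (CULO) model converges to the maximum-entropy user equilibrium (MEUE) if initial route valuations are sums of link valuations. When equilibrium route flows are not unique, such valuations form a set of measure zero. We ask what happens when the initial log-weight of each route also carries an independent copy of a random error $X$ with finite mean. Link costs are continuously differentiable and strictly monotone. The network enters through one number $\delta$, the largest share of MEUE traffic carried by linearly independent routes. If $\mathbb E e^X<\infty$, the limiting flow on any preassigned set of routes approaches its MEUE value as $\delta\to0$, uniformly over networks, although individual route flows remain wrong. If $\mathbb E e^X=\infty$, this fails already on a series of parallel-link bundles. For normal errors, the sharp worst-case threshold is a variance of $2\log(1/\delta)$. Finally, if the errors are private to many small groups of travelers, the aggregate limit is the MEUE on every network exactly when $e^X$ is constant or positive stable.

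*Keywords:* maximum entropy; traffic assignment; cumulative logit; random initial conditions; select link analysis

## 1 Introduction

User equilibrium (UE) usually leaves route flows undetermined. Applications such as select link analysis therefore need a selection rule (Bar-Gera et al., 2012), and the usual one is to maximize entropy (Rossi et al., 1989). The MEUE is called "most likely" because it can be realized by the largest number of assignments of travelers to routes. That count says nothing about whether a learning process is likely to find it.

Li et al. (2024) supplied a learning process. They proved that the CULO model of Li et al. (2023) converges to the Kullback–Leibler (KL) projection of its initial state onto the UE set. The limit is the MEUE if travelers start with no information, or with route valuations computed from common link valuations. These conditions leave no room for a liking or dislike of a particular route. When the UE is not unique, almost every perturbation of them leads to a different limit.

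The same authors also drew initial states at random on a four-route network. The limits were scattered, but their histogram peaked around the MEUE, which they read as evidence that the MEUE is the likeliest outcome under any initialization. This suggests a stronger question. *On a network with many routes, do random initial errors wash out, so that nearly every run gives the same select link flows as the MEUE?*

A law of large numbers does not settle this. CULO never forgets the errors. The link valuations it accumulates also depend on all of them, through a system of equations that can be large and badly conditioned.

The closest results we know concern scaling a random matrix to given row and column sums. In our terms this is a network of two bundles of parallel links. Landa (2022) proved concentration of the scaling factors for entries bounded away from zero and infinity, and Duan et al. (2026) treat sub-exponential entries. They control the scaling factors themselves, whereas we estimate flows in $\ell_1$. In return, our estimate covers every network, needs no conditioning assumption, and holds under an upper-tail condition that we show is necessary.

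### 1.1 Our contributions

Our main result, Theorem 3.1, describes the limit under independent, identically distributed errors with $\mathbb E|X|<\infty$ and $\mathbb Ee^X<\infty$. Each route carries its MEUE flow times its own normalized initial weight, up to a total error that depends on the game only through a *basis share* $\delta$.

For an initial strategy drawn uniformly at random, the expected error in any preassigned select link flow is $O(\delta^{1/2}\log^{3/2}(1/\delta))$ of total demand. Yet as $\delta\to0$, a fraction $1/e$ of all travelers would have to change routes to turn the limit into the MEUE. Thus the MEUE predicts the aggregates of a typical run without being close to its route flows.

We then find where this ends. Among error laws with finite mean, $\mathbb Ee^X<\infty$ is necessary and sufficient for the errors to wash out on all networks with $\delta\to0$ (Theorem 4.1). For normal errors, the variance may grow up to $2\log(1/\delta)$ to first order, and the constant 2 is sharp (Theorem 4.2). Beyond either boundary, CULO can nearly empty a set of routes that carries half of the MEUE traffic.

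Last, we compare shared errors with private ones (Theorem 5.1). This part adapts results of Yellott (1977) and Cardell (1997). It shows that no nondegenerate error law works on all networks in both settings.

### 1.2 Organization

Section 2 gives the model and Section 3 the main estimate. Section 4 establishes the two boundaries, Section 5 treats private errors, and Section 6 concludes. The proofs are in the appendices.

### 1.3 Notation

Products, exponentials and logarithms of vectors are taken entrywise. We write $f(S)=\sum_{k\in S}f_k$ and $[a]_+=\max\{a,0\}$. For $f\ge0$ and $g>0$, the KL divergence is

$$D(f\|g)=\sum_k\big(f_k\log(f_k/g_k)-f_k+g_k\big)\ge0.$$

## 2 Problem setting and preliminaries

A routing game has finitely many links, origin-destination (OD) pairs and routes. Let $\Sigma$ and $\Lambda$ be the OD-route and link-route incidence matrices. The demands $d_w>0$ are scaled to sum to one. A route flow is a vector $f\ge0$ with $\Sigma f=d$. It induces the link flow $x=\Lambda f$ and the route costs $c(f)=\Lambda^{\mathsf T}u(x)$.

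**Assumption 2.1.** The link cost function $u$ is nonnegative, continuously differentiable and strictly monotone on the feasible link flows.

The UE link flow $x^*$ is then unique, and the UE route flows form the polytope

$$\mathcal F^*=\{f\ge0:\Sigma f=d,\ \Lambda f=x^*\}.$$

Let $K^*$ be the set of routes used by some member of $\mathcal F^*$. Equilibrium flows will be regarded as vectors indexed by $K^*$. Let $\mathcal H$ be the space of vectors $\Sigma^{\mathsf T}\alpha+\Lambda^{\mathsf T}\beta$ restricted to $K^*$. It contains the constants, and for each $h\in\mathcal H$ the value $\langle f,h\rangle$ is the same for all $f\in\mathcal F^*$.

### 2.1 The MEUE and its basis share

The MEUE $\mu$ maximizes $\operatorname{Ent}(f)=-\sum_kf_k\log f_k$ over $\mathcal F^*$. We use the following standard fact (Csiszár, 1975).

**Lemma 2.2.** For $y>0$, the minimizer of $D(f\|y)$ over $\mathcal F^*$ is the unique $f\in\mathcal F^*$ that is positive on $K^*$ and satisfies $\log(f/y)\in\mathcal H$. In particular, $\mu$ is characterized by $\log\mu\in\mathcal H$.

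Call a set of routes *independent* if its columns in the stacked matrix $[\Sigma;\Lambda]$ are linearly independent.

**Definition 2.3 (Basis share).** The basis share of the game is

$$\delta=\max\{\mu(I): I\subseteq K^*\text{ is independent}\}.$$

The basis share is at least $\max_k\mu_k$. It is at most the MEUE flow on the $m$ busiest routes, where $m$ is the number of links plus the number of OD pairs.

For example, suppose a single OD pair is joined by $n$ successive two-link bundles, and no link carries more than a share $q<1$. Then $\delta\le(n+1)q^n$. On the other hand, $\delta$ is not small if much of the demand belongs to OD pairs with few UE routes.

### 2.2 CULO with random initial valuations

In CULO, travelers choose routes by a logit rule with parameter $r>0$ and accumulate the costs they observe:

$$f_k^t=d_w\frac{e^{-rs_k^t}}{\sum_{j\in K_w}e^{-rs_j^t}}\quad(k\in K_w),\qquad s^{t+1}=s^t+\eta^tc(f^t).$$

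Here $K_w$ is the route set of OD pair $w$. Throughout, the steps $\eta^t$ either equal a sufficiently small positive constant, or tend to zero with a divergent sum.

**Proposition 2.4 (Li et al., 2023; Li et al., 2024, Theorem 3.4).** For every finite $s^0$, the flow $f^t$ converges to the minimizer $f^\infty$ of $D(f\|f^0)$ over $\mathcal F^*$.

By Lemma 2.2, $f^\infty=\mu$ exactly when the restriction of $s^0$ to $K^*$ lies in $\mathcal H$. This is a proper subspace unless the UE route flow is unique.

**Assumption 2.5.** The initial valuation is $s^0=\Lambda^{\mathsf T}v^0-(X_k)_k/r$. The link valuation $v^0$ is arbitrary, and the $X_k$ are independent copies of a random variable $X$ with $\mathbb E|X|<\infty$.

Normal $X$ gives normally distributed valuations. Taking $v^0=0$ and $e^X$ exponential makes the initial strategy uniform on the product of the OD simplices.

Lemma 2.2 and Proposition 2.4 give two descriptions of the limit:

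$$f^\infty_k=\mu_ke^{X_k+h_k}\quad\text{for a random }h\in\mathcal H,\tag{1}$$

$$f^\infty=\arg\max_{f\in\mathcal F^*}J(f),\qquad J(f)=\sum_kf_k\big(X_k-\log(f_k/\mu_k)\big).\tag{2}$$

**Remark 2.6 (The four-route experiment).** In the example of Li et al. (2024, Section 6.1), the UE shares are $(0.3-\lambda,\,0.4-\lambda,\,0.3+\lambda,\,\lambda)$, and the MEUE has $\lambda=0.12$. Equation (1) gives

$$\log\frac{f_1^\infty f_2^\infty}{f_3^\infty f_4^\infty}=X_1+X_2-X_3-X_4.$$

The right side is symmetric, so the MEUE is always a *median* of the limit. For normal errors it is not exactly the mode: the Jacobian $\sum_k1/f_k$ has derivative about $-31.5$ at $\lambda=0.12$. Here $\delta=0.88$, far from the regime studied below.

## 3 MEUE from a random start

When $\mathbb Ee^X<\infty$, define the normalized weights $Y_k=e^{X_k}/\mathbb Ee^X$, and let $Y$ denote one of them. The vector $\mu Y$ is generally not a feasible flow. Nevertheless, it approximates the limit when $\delta$ is small.

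**Theorem 3.1.** Let Assumptions 2.1 and 2.5 hold, with $\mathbb Ee^X<\infty$. Choose $T\ge2$ with $\mathbb E[Y-T]_+\le1/2$ and an integer $B\ge\log(2T)$. Put

$$\varepsilon=9TB\,\delta\log\frac{3B}{\delta}+2\,\mathbb E[Y-T]_++\mathbb E[\log(1/Y)-B]_+.$$

Then

$$\mathbb E\,D(f^\infty\|\mu Y)\le\varepsilon,\qquad \mathbb E\|f^\infty-\mu Y\|_1\le2\sqrt\varepsilon,$$

and every nonrandom set $S$ of routes satisfies

$$\mathbb E|f^\infty(S)-\mu(S)|\le4\sqrt\varepsilon.$$

The proof is in Appendix A.1. The set $S$ may consist of the routes from one district that use a given link, or of the routes that use two given links. The size of the network and the cost functions enter only through $\delta$.

**Corollary 3.2.** Fix a law with $\mathbb E|X|<\infty$ and $\mathbb Ee^X<\infty$. Along any sequence of games satisfying Assumption 2.1 with $\delta\to0$, the following limits hold in mean.

1. $f^\infty(S)-\mu(S)\to0$ for any nonrandom choice of sets $S$.
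2. $\|f^\infty-\mu\|_1\to\mathbb E|Y-1|$.
3. If $\mathbb EY^s<\infty$ for some $s>1$, then $\operatorname{Ent}(\mu)-\operatorname{Ent}(f^\infty)\to\mathbb E[Y\log Y]$.

The proof is in Appendix A.2.

**Uniform initial strategies.** Here $Y$ is standard exponential. Taking $T=B=\lceil\log(1/\delta)\rceil+2$ makes both tail expectations at most $\delta$, so $\varepsilon=O(\delta\log^3(1/\delta))$ as $\delta\to0$. By Markov's inequality, all but a vanishing fraction of initial strategies give nearly the MEUE value of a preassigned select link flow.

At the same time, $\frac12\|f^\infty-\mu\|_1\to1/e$. The entropy shortfall tends to $1-\gamma\approx0.423$ per traveler, where $\gamma$ is Euler's constant.

**Remark 3.3 (The exponent).** The power $\delta^{1/2}$ in the $\ell_1$ estimate cannot be improved. Take two successive bundles of $M$ equally loaded links, so that $\delta=(2M-1)/M^2$. Comparing flows on the first bundle gives

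$$\mathbb E\|f^\infty-\mu Y\|_1\ge\mathbb E\Big|\frac1M\sum_{j=1}^MY_j-1\Big|.$$

For exponential $Y$, the right side has order $M^{-1/2}$.

## 4 When the errors do not wash out

One family of games provides both counterexamples. The game $G(M,n)$ has a single OD pair joined by $n+2$ bundles in series.

- Each of the first two bundles has a *main link*, numbered 0, with $x_a^*=1/2$. It also has $M$ *side links*, each with $x_a^*=1/(2M)$.
- Each of the last $n$ bundles has two links with $x_a^*=1/2$.

The costs are $u_a(x)=x_a/x_a^*$. All routes then cost the same at $x^*$, and the MEUE chooses independently in each bundle.

Put $L=2^n$ and write a route as $(i,j,l)$, with $0\le i,j\le M$ and $l\in\{0,1\}^n$. The routes fall into four groups, $00$, $+0$, $0+$ and $++$, according to whether $i$ and $j$ are positive. The MEUE spreads a flow of $1/4$ evenly over each group. The groups have ranks $n+1$, $M+n$, $M+n$ and $2M+n-1$, so for every $M$,

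$$\frac1{4L}\le\delta\le\frac{n+1}{L}.\tag{3}$$

In any UE, the groups $+0$ and $0+$ carry the same flow $\lambda$, and the other two carry $1/2-\lambda$ each. Let $S_1$ be the set of routes that use exactly one main link. Then $f(S_1)=2\lambda$ and $\mu(S_1)=1/2$.

### 4.1 A fixed error law

Say that the errors *wash out* if conclusion 1 of Corollary 3.2 holds along every sequence of games satisfying Assumption 2.1 with $\delta\to0$.

**Theorem 4.1.** Under Assumption 2.5, the errors wash out if and only if $\mathbb Ee^X<\infty$. If $\mathbb Ee^X=\infty$, there are integers $M_n$ such that $\mathbb Ef^\infty(S_1)\to0$ on $G(M_n,n)$.

The proof is in Appendix B.1. A traveler on a given side link has only $L$ ways to continue through the second main link, but $ML$ ways to continue through a side link. With heavy-tailed weights, the larger menu contains disproportionately attractive routes. No adjustment of link valuations can offset this, because the advantage belongs to a combination of links.

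For example, let $X$ be Gumbel with scale $b$, so that $\mathbb P(X\le t)=\exp(-e^{-t/b})$. The errors wash out exactly when $b<1$, that is, when their scale is smaller than that of the daily perception noise implicit in the logit rule.

### 4.2 Normal errors of growing variance

Normal errors of fixed variance always wash out. The next result shows how fast the variance may grow.

**Theorem 4.2.** Let Assumptions 2.1 and 2.5 hold with $X\sim N(0,\sigma^2)$.

1. For each $\rho\in(0,1)$ there is a constant $C_\rho$ with the following property. In every game with $\sigma^2\le2\rho\log(1/\delta)$, every nonrandom $S$ satisfies
$$\mathbb E|f^\infty(S)-\mu(S)|\le C_\rho\,\delta^{(1-\rho)^2/32}.$$
2. For each $\rho>1$ there are integers $M_n$ such that $\mathbb Ef^\infty(S_1)\to0$ on $G(M_n,n)$ with $\sigma^2=2\rho n\log2$. Along this sequence, $\sigma^2/(2\log(1/\delta))\to\rho$.

The proof is in Appendix B.2. The threshold is the freezing point of Derrida's (1981) random energy model with $1/\delta$ states. In this worst-case sense, $1/\delta$ is the effective number of alternatives left to a traveler once link flows are fixed.

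## 5 Comparison with private errors

So far, all travelers of an OD pair have shared the same errors, and averaging has taken place over routes. We now fix the network and average over travelers.

Split every OD pair into $N$ equal groups that share $v^0$ but draw their errors independently. Each group runs CULO with the same $r$ and the same steps. Formally, each group is a separate OD pair with its own origin connector, so Proposition 2.4 applies. Let $\bar f^N$ be the limiting route flow summed over groups.

**Theorem 5.1.** Under Assumption 2.1, and for any law of $X$, the flow $\bar f^N$ converges in probability to a nonrandom UE $\bar f$ as $N\to\infty$. The equality $\bar f=\mu$ holds in every game if and only if, for some $c>0$ and $\alpha\in(0,1]$,

$$\mathbb E\exp(-te^X)=\exp(-ct^\alpha)\qquad\text{for all }t\ge0.\tag{4}$$

The proof is in Appendix C. The sufficiency rests on the identity behind Cardell's (1997) variance components. The necessity reduces to Yellott's (1977) characterization of the logit model, which we prove in the form needed.

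If $\alpha=1$, then $X$ is constant, which is the link-based initialization of Li et al. (2024). If $\alpha<1$, then $e^X$ is positive stable and has infinite mean. The nondegenerate laws that always give the MEUE when errors are private therefore fail to wash out when errors are shared. Conversely, uniform initial strategies and normal valuations wash out over many routes, but leave a bias in some games however many groups are averaged.

## 6 Conclusions

When equilibrium traffic is spread well beyond any independent set of routes, CULO does not need link-based initial valuations to reproduce the aggregates of the MEUE. Independent, identically distributed route errors wash out if they have a finite mean and their exponentials do too. Individual route flows keep the errors permanently. This supports using the MEUE for select link analysis in such networks, and cautions against reading it as a forecast for a single route.

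Two cases remain open. We have not treated errors that are correlated across overlapping routes, apart from an arbitrary link-additive component. Also, the negative results are worst-case statements, and they do not identify the limit on a general network beyond the thresholds.

## Appendix A Proofs in Section 3

### A.1 Proof of Theorem 3.1

Steps 2–4 combine rounding with an exponential moment bound, a standard method for fast rates in statistical learning (van Erven et al., 2015). Slicing the routes by their MEUE flow then brings in $\delta$, through the greedy algorithm of Edmonds (1971).

Write $\nu=\mu Y$ and $\psi(h,y)=h-y(e^h-1)$. By (1), $f^\infty=\nu e^h$ for some $h\in\mathcal H$. Since $\langle f^\infty,h\rangle=\langle\mu,h\rangle$,

$$D(f^\infty\|\nu)=\sum_k\mu_k\psi(h_k,Y_k).$$

**Step 1: truncation.** Let $\tau=\mathbb E[Y-T]_+\le1/2$, and set

$$Y_k'=\frac{\min\{Y_k,T\}}{1-\tau},\qquad h'=h+\log(1-\tau)\in\mathcal H.$$

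Then $\mathbb EY_k'=1$, $Y_k'\le2T$ and $Y_k'e^{h_k'}\le Y_ke^{h_k}$. Using $-\log(1-\tau)\le2\tau$, we get

$$D(f^\infty\|\nu)\le\sum_k\mu_k\psi(h'_k,Y'_k)+2\tau+\sum_k\mu_k(Y_k-Y_k').\tag{5}$$

The last sum has mean zero.

**Step 2: rounding.** Divide $[-B,B]$ into $Q=2B\lceil1/\delta\rceil\le4B/\delta$ equal intervals, each of length at most $\delta$. Let $g_k$ be the largest grid point not exceeding $h_k'$, or $-B$ if there is none.

The derivative of $\psi(\cdot,Y_k')$ is at most 1. It changes from positive to negative at $\log(1/Y_k')$, which is at least $-B$. Considering the cases $h_k'<-B$, $|h_k'|\le B$ and $h_k'>B$ gives

$$\psi(h_k',Y_k')\le\psi(g_k,Y_k')+\delta+[\log(1/Y_k)-B]_+.\tag{6}$$

In the last term we used $Y_k'\ge\min\{Y_k,1\}$.

**Step 3: an exponential moment.** Put $\kappa=1/(B+2)$ and $\omega=\kappa/(2T)$. We claim that every fixed $g\le B$ satisfies

$$\mathbb E\exp\big(\omega\psi(g,Y')\big)\le1.\tag{7}$$

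Let $z=e^g-1>-1$. Bound the convex function $y\mapsto e^{-\omega zy}$ by its chord on $[0,2T]$, and use $e^{\kappa z}\ge1+\kappa z>0$. This gives

$$\mathbb Ee^{-\omega zY'}\le1-\frac{1-e^{-\kappa z}}{2T}\le\exp\Big(-\frac{\omega z}{1+\kappa z}\Big).$$

So (7) follows once $z-g\ge\kappa gz$.

- For $0\le g\le B$, we have $z(1-\kappa g)\ge(g+g^2/2)\cdot\frac2{g+2}=g$.
- For $g<0$, the trapezoid bound $-z=\int_g^0e^t\,dt\le-g(2+z)/2$ gives $z-g\ge gz/2\ge\kappa gz$.

**Step 4: counting.** For $\theta>0$, let $A_\theta=\{k:\mu_k>\theta\}$. Denote its size by $N_\theta$ and its rank by $n_\theta$. The restriction of $\mathcal H$ to $A_\theta$ has dimension $n_\theta$. Let $\mathcal G_\theta$ be the set of all roundings of vectors in this restriction. This set is not random.

A rounding is determined by which of $N_\theta Q$ inequalities of the form "$h_k\ge$ grid point" hold. After all thresholds are lowered slightly, each realized pattern occupies its own open cell of a hyperplane arrangement. The usual cell count therefore gives, for any $0<\zeta\le1$,

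$$|\mathcal G_\theta|\le\sum_{i\le n_\theta}\binom{N_\theta Q}{i}\le\zeta^{-n_\theta}e^{N_\theta Q\zeta}.$$

Take $\zeta=\delta/Q$. Independence, (7) and Jensen's inequality yield

$$\mathbb E\max_{g\in\mathcal G_\theta}\sum_{k\in A_\theta}\psi(g_k,Y_k')\le\frac{\log|\mathcal G_\theta|}\omega\le\frac{n_\theta\log(Q/\delta)+N_\theta\delta}{\omega}.\tag{8}$$

**Step 5: adding the slices.** For any numbers $a_k$,

$$\sum_k\mu_ka_k=\int_0^\infty\sum_{k\in A_\theta}a_k\,d\theta.$$

In particular, $\int N_\theta\,d\theta=1$.

Scan the routes in decreasing order of $\mu_k$, keeping each route that is independent of those already kept. The resulting set $I$ satisfies $|I\cap A_\theta|=n_\theta$ for all $\theta$. Hence $\int n_\theta\,d\theta=\mu(I)\le\delta$.

Integrating (8), and using $B\ge2$, we find that the rounding $g$ of $h'$ satisfies

$$\mathbb E\sum_k\mu_k\psi(g_k,Y_k')\le2T(B+2)\,\delta\log\frac{4eB}{\delta^2}\le8TB\,\delta\log\frac{3B}\delta.$$

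With (5) and (6), this proves $\mathbb ED(f^\infty\|\nu)\le\varepsilon$.

**Step 6: the other two bounds.** We have $(\sqrt a-\sqrt b)^2\le a\log(a/b)-a+b$. The Cauchy–Schwarz inequality then gives

$$\|f^\infty-\nu\|_1^2\le2(1+\|\nu\|_1)\,D(f^\infty\|\nu).$$

Since $\mathbb E\|\nu\|_1=1$, a second application gives $\mathbb E\|f^\infty-\nu\|_1\le2\sqrt\varepsilon$.

Finally, split $Y_k=\min\{Y_k,T\}+[Y_k-T]_+$. The first part has variance at most $T$, and $\sum_k\mu_k^2\le\delta$. Thus

$$\mathbb E|\nu(S)-\mu(S)|\le\sqrt{T\delta}+2\tau\le2\sqrt\varepsilon,$$

where we used $2\tau\le\min\{1,\varepsilon\}$. The triangle inequality finishes the proof. ∎

### A.2 Proof of Corollary 3.2

Choose $T$ and then $B$ large, and let $\delta\to0$. This makes $\varepsilon$ arbitrarily small. Part 1 follows, and both $D(f^\infty\|\nu)$ and $\|f^\infty-\nu\|_1$ tend to zero in mean.

If $V_k$ are independent copies of an integrable variable $V$, truncation as in Step 6 shows that $\sum_k\mu_kV_k\to\mathbb EV$ in mean. Taking $V=|Y-1|$ proves part 2.

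For part 3, $\log\mu\in\mathcal H$ implies

$$\operatorname{Ent}(\mu)-\operatorname{Ent}(f^\infty)=\big(D(f^\infty\|\nu)+1-\|\nu\|_1\big)+\langle f^\infty-\nu,\log Y\rangle+\sum_k\mu_kY_k\log Y_k.$$

The first term tends to zero and the third to $\mathbb E[Y\log Y]$. For the second, use Fenchel's inequality

$$ay\le a\log(a/b)-a+be^y\qquad(a\ge0,\ b>0,\ y\in\mathbb R)\tag{9}$$

with $a=f_k^\infty$, $b=\nu_k$ and $y=\pm t\log Y_k$, for small $t>0$. Since $e^y-1-y\le e^y+e^{-y}-2$,

$$\mathbb E|\langle f^\infty-\nu,\log Y\rangle|\le\frac{\mathbb ED(f^\infty\|\nu)}t+\frac{\mathbb EY^{1+t}+\mathbb EY^{1-t}-2}{t}.$$

Let $\delta\to0$ and then $t\to0$. The last fraction vanishes because $s\mapsto\mathbb EY^s$ is differentiable at 1. ∎

## Appendix B Proofs in Section 4

Here $\lambda$ denotes the flow of $f^\infty$ on the group $+0$.

### B.1 Proof of Theorem 4.1

Sufficiency is Corollary 3.2. For necessity, suppose $Z=e^X$ has infinite mean. We show that for fixed $n$, $\lambda\to0$ in probability as $M\to\infty$. Choosing $M_n$ with $\mathbb E\lambda\le1/n$ and using (3) then completes the proof.

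By (1), there are positive random factors with $a_0=b_0=1$ such that

$$f^\infty_{ijl}=\mu_{ijl}Z_{ijl}\,a_ib_jc_l.$$

Let $c=\max_lc_l$, attained at $l^*$. Fix $\epsilon\in(0,1/2)$. Choose $R\ge1$ with $L\,\mathbb P(Z\notin[1/R,R])\le\epsilon/4$, and choose $A>4L^2R^3/\epsilon^4$. Consider three events.

- **(a)** $Z_{00l}\ge1/R$ for all $l$.
- **(b)** At most $\epsilon M/2$ indices $i\ge1$ have $\max_lZ_{i0l}>R$, and at most $\epsilon M/2$ indices $j\ge1$ have $\max_lZ_{0jl}>R$.
- **(c)** For every $l$ and all $I,I'\subseteq\{1,\dots,M\}$ of size at least $\epsilon M/2$, the average of $Z_{ijl}$ over $I\times I'$ is at least $A$.

Event (a) has probability at least $1-\epsilon/4$. The probability of (b) tends to one by the law of large numbers. For (c), pick $T$ with $\mathbb E\min\{Z,T\}\ge A+1$. Hoeffding's inequality bounds the failure probability by $L4^M\exp(-\epsilon^2M^2/(2T^2))$, which tends to zero.

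Suppose all three events occur and $\lambda\ge\epsilon$. From $f^\infty_{00l^*}\le1/2$ and (a), we get $c\le2LR$.

The $M$ numbers $\sum_lf^\infty_{i0l}$ are at most $1/(2M)$ and sum to $\lambda$. So at least $\epsilon M$ of them are at least $\epsilon/(2M)$. By (b), there is a set $I$ of at least $\epsilon M/2$ indices on which

$$\frac\epsilon{2M}\le\frac{a_iRc}{4M},\qquad\text{that is,}\qquad a_i\ge\frac{2\epsilon}{Rc}.$$

The same argument gives a set $I'$ for the factors $b_j$. By (c),

$$\frac12\ge\sum_{I\times I'}f^\infty_{ijl^*}\ge\frac{c}{4M^2L}\Big(\frac{2\epsilon}{Rc}\Big)^2A\Big(\frac{\epsilon M}2\Big)^2\ge\frac{A\epsilon^4}{8L^2R^3}>\frac12.$$

This contradiction shows that $\limsup_M\mathbb P(\lambda\ge\epsilon)\le\epsilon/4$. Since $\epsilon$ is arbitrary, the claim follows. ∎

### B.2 Proof of Theorem 4.2

**Part 1.** By enlarging $C_\rho$, we may assume that $H=\log(1/\delta)$ is large. Here $\log Y=X-\sigma^2/2$. Take $T=e^{(1+\rho)H/2}$ and $B=\lceil3H\rceil$. Exponential tilting and the normal tail bound give

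$$\mathbb E[Y-T]_+\le\mathbb P\big(X+\sigma^2/2>\log T\big)\le e^{-(1-\rho)^2H/16}.$$

Also,

$$\mathbb E[\log(1/Y)-B]_+\le e^{-B}\,\mathbb EY^{-1}=e^{\sigma^2-B}\le\delta.$$

The remaining term of $\varepsilon$ is $O(H^2\delta^{(1-\rho)/2})$. Theorem 3.1 gives the claim.

**Part 2.** Now put $H=\log L$, so that $\sigma^2=2\rho H$, and let $\phi=2\sqrt\rho-1$. Note that $\rho-\phi=(\sqrt\rho-1)^2>0$. We bound $\mathbb EJ(f^\infty)$ from both sides. Implicit constants may depend on $\rho$.

*Upper bound.* For routes in the group $++$, apply (9) with $y_k=X_k-\rho H$:

$$f_k\big(X_k-\log(f_k/\mu_k)\big)\le\rho Hf_k+\mu_ke^{y_k}.$$

In the other three groups, the link flows force $f_k/\mu_k\le2L$ for every UE. Apply (9) with $y_k=X_k/\sqrt\rho-H$ and multiply by $\sqrt\rho$:

$$f_k\big(X_k-\log(f_k/\mu_k)\big)\le\big(\sqrt\rho H+(\sqrt\rho-1)\log(2L)\big)f_k+\sqrt\rho\,\mu_ke^{y_k}.$$

In both cases $\mathbb Ee^{y_k}=1$. Summing at $f=f^\infty$ gives, uniformly in $M$,

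$$\mathbb EJ(f^\infty)\le\Big(\frac{\rho+\phi}2-(\rho-\phi)\,\mathbb E\lambda\Big)H+O(1).\tag{10}$$

*Lower bound.* We construct a UE $f$ that uses only the groups $00$ and $++$.

In the group $00$, put flow $1/(2n)$ on each of the $n$ routes with the largest $X_{00l}$. Let $\bar X$ be the average of these $n$ values. It is at least the average of the maxima of $n$ disjoint blocks of size $\lfloor L/n\rfloor$. The standard asymptotics of normal maxima give

$$\mathbb E\bar X\ge(1-o(1))\,\sigma\sqrt{2H}=(2\sqrt\rho-o(1))H.$$

The chosen indices form a uniformly random $n$-subset of $\{0,1\}^n$. If $\pi_b$ is the fraction of them with $l_b=1$, then $\mathbb E(2\pi_b-1)^2\le1/n$. Let $q$ be the product distribution on $\{0,1\}^n$ with means $1-\pi_b$. Bounding KL divergence by chi-squared divergence in each coordinate gives

$$\mathbb E\sum_lq_l\log(Lq_l)\le\sum_b\mathbb E(2\pi_b-1)^2\le1.$$

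For each $l$, maximize

$$\sum_{i,j\ge1}P_{ij}\big(X_{ijl}-\log(M^2P_{ij})\big)$$

over nonnegative $M\times M$ matrices with all row and column sums $1/M$. Call the maximizer $P^l$ and the value $V_l$. This is problem (2) for the game of Remark 3.3, so

$$\mathbb EV_l=\sigma^2/2-\mathbb ED\big(P^l\,\big\|\,(Y_{ijl}/M^2)_{ij}\big).$$

For fixed $n$, the last expectation tends to zero as $M\to\infty$, by Theorem 3.1. Choose $M_n$ so that $\mathbb EV_l\ge\rho H-1$.

In the group $++$, set $f_{ijl}=q_lP^l_{ij}/2$. Main links then carry $1/2$, side links carry $1/(2M)$, and the remaining links carry $\pi_b/2+(1-\pi_b)/2=1/2$. Hence $f\in\mathcal F^*$, and

$$J(f)=\tfrac12\big(\bar X-\log(2L/n)\big)+\tfrac12\sum_lq_l\big(V_l-\log(2Lq_l)\big).$$

The values $V_l$ are independent of $q$. Therefore (2) gives

$$\mathbb EJ(f^\infty)\ge\mathbb EJ(f)\ge\Big(\frac{\rho+\phi}2-o(1)\Big)H.$$

Comparing with (10) proves $\mathbb E\lambda\to0$. The limit of $\sigma^2/(2\log(1/\delta))$ follows from (3). ∎

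## Appendix C Proof of Theorem 5.1

Write $Z=e^X$. For a positive vector $y$, define

$$P_k(y)=\mathbb E\frac{y_kZ_k}{\sum_jy_jZ_j}.$$

Let $\Lambda_k$ be the link incidence vector of route $k$, and put $K_w^*=K_w\cap K^*$.

**The limit.** Apply Lemma 2.2 to the split game. Group $i$ chooses the routes of $K_w^*$ in proportion to $Z_{ik}e^{\langle\beta^N,\Lambda_k\rangle}$, with a common vector $\beta^N$. The condition $\Lambda\bar f^N=x^*$ says that $\beta^N$ minimizes the convex function

$$\Psi_N(\beta)=\frac1N\sum_{i=1}^N\sum_wd_w\log\frac{\sum_{k\in K_w^*}Z_{ik}e^{\langle\beta,\Lambda_k\rangle}}{\sum_{k\in K_w^*}Z_{ik}}-\langle\beta,x^*\rangle.$$

We may restrict $\beta$ to the span $V$ of the differences $\Lambda_k-\Lambda_j$ within the sets $K_w^*$. The summands vanish at zero and have a nonrandom Lipschitz constant. Thus $\Psi_N\to\Psi=\mathbb E\Psi_1$ almost surely, uniformly on compact sets.

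The function $\Psi$ is strictly convex on $V$. For nonzero $\beta\in V$, dominated convergence gives

$$\lim_{t\to\infty}\frac{\Psi(t\beta)}t=\sum_wd_w\max_{k\in K_w^*}\langle\beta,\Lambda_k\rangle-\langle\beta,\Lambda\mu\rangle.$$

This is positive because $\mu>0$ on $K^*$. Hence $\Psi$ has a unique minimizer $\beta^*$ in $V$, and convexity gives $\beta^N\to\beta^*$.

The choice probabilities are bounded and uniformly Lipschitz in $\beta$. So $\bar f^N$ converges to

$$\bar f_k=d_wP_k\big((e^{\langle\beta^*,\Lambda_j\rangle})_{j\in K_w^*}\big).\tag{11}$$

This is the only flow of the form (11) with link flow $x^*$, since any such flow comes from a minimizer of $\Psi$.

**Sufficiency.** Under (4),

$$P_k(y)=\int_0^\infty\mathbb E\big[y_kZ_ke^{-t\sum_jy_jZ_j}\big]dt=\int_0^\infty c\alpha y_k^\alpha t^{\alpha-1}e^{-ct^\alpha\sum_jy_j^\alpha}dt=\frac{y_k^\alpha}{\sum_jy_j^\alpha}.$$

Thus $\log\bar f\in\mathcal H$, and Lemma 2.2 gives $\bar f=\mu$.

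**Necessity.** Fix $m\ge3$ and a positive vector $y\in\mathbb R^m$. Build a network with origins $o$ and $o'$ and one destination. Links 1 and 2 lead from $o$ to the destination. Link 0 leads from $o'$ to $o$, and links $3,\dots,m$ lead from $o'$ to the destination.

Give each origin demand $1/2$. Load the routes from $o$ with shares $P_k(y_1,y_2)$ and those from $o'$ with shares $P_k(y)$. Call the resulting link flow $x^*$. Use the costs $x_a/x_a^*$ on links 0, 1 and 2, and $2x_a/x_a^*$ on the others.

The loading is a positive UE of the form (11), with $\beta_0=0$ and $\beta_a=\log y_a$ for $a\ge1$. It therefore equals $\bar f$. If it is the MEUE, both origins split between links 1 and 2 in the same ratio:

$$\frac{P_1(y)}{P_2(y)}=\frac{P_1(y_1,y_2)}{P_2(y_1,y_2)}=:R(y_1/y_2).$$

By symmetry, this holds for every pair of indices. Taking $m=3$ gives $R(st)=R(s)R(t)$. Since $R$ is continuous and strictly increasing, $R(t)=t^\alpha$ for some $\alpha>0$. Hence $P_k(y)=y_k^\alpha/\sum_jy_j^\alpha$ for any number of alternatives.

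Let $U_m=m^{-1/\alpha}(Z_1+\dots+Z_m)$. For all $m\ge1$ and $t>0$, we obtain

$$\mathbb E\frac{tZ_0}{tZ_0+U_m}=\frac{t^\alpha}{1+t^\alpha}.$$

If $\xi$ is an independent standard logistic variable, this says that $\xi-\log Z_0+\log U_m$ has the law of $\xi/\alpha$. The characteristic function of $\xi/\alpha$ has no zeros, so neither does that of $\xi-\log Z_0$. Dividing shows that the law of $U_m$ does not depend on $m$.

Consequently, $\chi(t)=-\log\mathbb Ee^{-tZ}$ satisfies $\chi(m^{1/\alpha}t)=m\chi(t)$ for all $m$. This gives $\chi(t)=\chi(1)t^\alpha$ whenever $t^\alpha$ is rational, and then for all $t$ by continuity. Since $\chi$ is concave and $\chi(1)>0$, we have $\alpha\le1$, which proves (4). ∎
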